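# Policy Finetuning Attains Variance-Optimal Rates under Bellman Completeness Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharpest guarantees in reinforcement learning (RL) weight each sample by the inverse variance of its Bellman target. With general function approximation, such guarantees have relied on a model of that variance, of the return distribution, or of the dynamics. We show that none of these is needed in *policy finetuning*, where the learner receives trajectories from a behavior policy with all-policy concentrability $C$ and may also run episodes of its own.

For returns in $[0,1]$, any finite Bellman-complete class $\mathcal F$ and any $\eta\in(0,1]$, our algorithm learns an $\epsilon$-optimal policy from $\widetilde O((W+\eta)\log|\mathcal F|/\epsilon^2)$ episodes plus a polynomial burn-in. Only an $\eta$ fraction of the episodes need be offline. Here $W\le C$ is a variance-weighted coverability coefficient. The leading term improves the known bounds under concentrability by a factor of the horizon $H$, and it is minimax optimal up to logarithms. Interaction is essential: offline learners need $\Omega(C\min\{C,H\}\log|\mathcal F|/\epsilon^2)$ trajectories, even when the behavior policy is known and uniform.

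## 1 Introduction

Reinforcement learning (RL) in large state spaces rests on value function approximation. The standard assumption in its theory is *Bellman completeness*: the value class is closed under the Bellman operator (Munos and Szepesvári, 2008; Antos et al., 2008; Chen and Jiang, 2019).

Suppose that returns lie in $[0,1]$ and that each of the $H$ steps has at most $M$ candidate value functions. Offline data with concentrability $C$ yield an $\epsilon$-optimal policy from $\widetilde O(CH^2\log M/\epsilon^2)$ trajectories (Xie and Jiang, 2020). Online exploration achieves the same bound with the coverability $C_{\rm cov}$ in place of $C$ (Xie et al., 2023). Algorithms that use both kinds of data improve the coverage terms but not the horizon dependence (Song et al., 2023; Amortila et al., 2024; Tan and Xu, 2024).

These bounds charge every Bellman target its worst-case variance, although the expected variances along an episode sum to at most one. In tabular and linear Markov decision processes (MDPs), exploiting this fact saves a factor of $H$ and gives the minimax rate (Azar et al., 2017; He et al., 2023). In those models the variance can be estimated. Bellman completeness constrains only conditional means, so the variance may be an arbitrary function of a state that is never seen twice. To our knowledge, the following question has remained open:

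> *Can a learner with coverage, but with no model of the variance and no simulator, attain the optimal variance-aware rate under Bellman completeness alone?*

### 1.1 Variance-aware RL: two approaches

**Modeling the second moment.** Agarwal et al. (2023) and Di et al. (2024) extend variance-weighted regression to general classes. They assume that the class contains the first- and second-moment backups of every bounded function of the next state. This is much stronger than Bellman completeness.

**Modeling the distribution.** Wang et al. (2024) obtain variance-dependent bounds from a class of return distributions that is closed under the distributional Bellman operator. Wang et al. (2025) obtain them from a realizable class of transition models.

Less is known without such models. For contextual bandits, Pacchiano (2025) and Jia et al. (2024a) handle unknown variances when the eluder dimension is bounded. The work closest to ours is a recent preprint on discounted problems under completeness and concentrability (arXiv:2612.22753). It proves offline lower bounds that match the known horizon dependence, and it obtains a linear dependence on the horizon given a generative model. Our learner can only run episodes from the initial state.

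### 1.2 Our contributions

We answer the question affirmatively for policy finetuning (Xie et al., 2021) under all-policy concentrability.

- We propose *Bellman Elimination with Learned Tests* (BELT). Its leading term is governed by a variance-weighted coverability $W\le\min\{C,HC_{\rm cov}\}$ (Theorem 1). The quality of the behavior policy enters only through a logarithm and the burn-in.
- We show that this rate is minimax optimal up to logarithms (Theorem 2).
- We show that no offline learner attains it (Theorem 3). This holds even for a uniform behavior policy whose concentrability is of the order of the number of actions. In that regime, offline learning is already minimax optimal for tabular finetuning (Xie et al., 2021).
- We show that coverability alone cannot replace the concentrability assumption (Proposition 1).

| Work | Data | Coverage assumed | Episodes |
|---|---|---|---|
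| Xie and Jiang (2020) | offline | $C$ | $CH^2\log M/\epsilon^2$ |
| Xie et al. (2023) | online | $C_{\rm cov}$ | $C_{\rm cov}H^2\log M/\epsilon^2$ |
| **Theorem 1** | both | $C$ | $(W+\eta)H\log M/\epsilon^2$ |
| **Theorem 2** (lower bound) | both | $C$ | $WH\log M/\epsilon^2$ |
| **Theorem 3** (lower bound) | offline | $C$ | $C\min\{C,H\}H\log M/\epsilon^2$ |

*Table 1: Leading terms under Bellman completeness, up to logarithms. Earlier bounds are written in the form that their proofs give for episodic problems with $M$ functions per step.*

**Technical contributions.** The upper bound has two new ingredients.

1. We never estimate the variance function. For each executed policy and each hypothesized Bellman residual, we select a test function from a class built out of $\mathcal F$ alone. This class is large, but its size affects only the burn-in.
2. We prove that the class contains good enough tests by a potential argument that runs *backward* in time over the residuals. The usual coverability potential runs forward over occupancy measures (Xie et al., 2023), which the learner cannot represent.

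The other ingredients are known. Global optimism over a version space follows Jin et al. (2021). Test functions for Bellman residuals appear in Xie and Jiang (2020) and Zanette and Wainwright (2022). Our selection criterion is a variational form of the optimal instrument (Chamberlain, 1987; see also Bennett and Kallus, 2023). Splitting the error into a part controlled offline and a part controlled online follows Li et al. (2023) and Tan and Xu (2024), and Tan et al. (2024) combine such a split with the law of total variance in linear MDPs. Our split is by the size of the residual.

## 2 Preliminaries

### 2.1 Basics of Markov decision processes

We consider an episodic MDP with horizon $H\ge2$, a fixed initial state $s_1$, finitely many states, and a finite set of actions at each state. Our upper bound does not depend on the number of states or actions.

Write $x=(h,s,a)$ for a step, state and action. Playing $x$ produces a random reward $r\ge0$ and a next state $s'$, and we call $z=(x,r,s')$ a transition. The rewards collected from any state onward sum to at most one.

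Policies are Markov and may be randomized. The value functions $V_h^\pi$, $V_h^*$, $Q^*$ and the optimal policy $\pi^*$ are as usual, and $\operatorname{gap}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$. For a function $\varphi$ of $x$ or of $z$, write
$$d^\pi(\varphi)=\mathbb E_\pi\sum_{h=1}^H\varphi(z_h).$$
Thus $d^\pi$ has total mass $H$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Policy finetuning.** The learner receives $N_{\rm off}$ independent trajectories $\mathcal D_{\rm off}$ from a behavior policy $\mu$, which it need not know. It then runs $N_{\rm on}$ episodes with policies of its choice. Its regret is the sum of the gaps of those policies.

### 2.2 Bellman-complete classes

The learner knows a finite class $\mathcal F$ of functions $f:x\mapsto[0,1]$. Put $V_h^f(s)=\max_af(h,s,a)$ and $V_{H+1}^f=0$, and let $\pi^f$ be the greedy policy under a fixed tie-breaking rule. Define
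$$(\mathcal Tf)(x)=\mathbb E[r+V_{h+1}^f(s')\mid x].$$

**Assumption 1 (Bellman completeness).** $\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$.

This implies $Q^*=\mathcal T^Hf\in\mathcal F$. If $\mathcal F_1,\dots,\mathcal F_H$ are complete in the usual stepwise sense and each has at most $M$ members, then their product satisfies Assumption 1 with $\log|\mathcal F|\le H\log M$.

The Bellman residual and the temporal difference of $f$ are
$$g^f=f-\mathcal Tf\in\mathcal F-\mathcal F,\qquad D^f(z)=f(x)-r-V_{h+1}^f(s').$$
We have $\mathbb E[D^f\mid x]=g^f(x)$, $|D^f|\le2$ and $|D^f-g^f|\le 2$. We write $D^*$ for $D^{Q^*}$.

### 2.3 Coverage and variance

**Assumption 2 (All-policy concentrability).** For a known $C\ge1$, we have $d^\pi(x)\le Cd^\mu(x)$ for all $\pi$ and $x$.

The coverability of the MDP is $C_{\rm cov}=\max_h\sum_{s,a}\max_\pi d^\pi(h,s,a)$ (Xie et al., 2023). Our rates depend on a variance-weighted analogue.

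**Definition 1 (Variance coverability).** Let $\sigma^2(x)=\operatorname{Var}(r+V_{h+1}^*(s')\mid x)$ and
$$W=\sum_x\sigma^2(x)\max_{f\in\mathcal F}d^{\pi^f}(x).$$

**Lemma 1.** $W\le\min\{C,\ HC_{\rm cov}/4\}$.

The proof is in Appendix C. Since $W$ does not depend on $\mu$, it is bounded by the concentrability of the *best* behavior policy, whichever one collected the data.

## 3 Algorithm and main results

### 3.1 Finetuning with learned tests

Suppose we wish to test whether $f$ has residual $u$, by correlating $D^f$ with a test function $\psi$. If the variance were known, we would take $\psi=u/(2\sigma^2)$, which maximizes $d^\pi(\psi u-\psi^2\sigma^2)$. BELT maximizes an empirical version of this objective over a class that does not involve $\sigma$.

Given $\eta\in(0,1]$ and $\delta\in(0,1)$, set
$$L=\log\frac{8|\mathcal F|^3}{\delta},\qquad P=\Big\lceil\frac{CH}{\eta}\Big\rceil,\qquad T=P^2,\qquad \beta=\frac L{N_{\rm on}},\qquad\rho=\sqrt{\beta/\eta}.$$
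We take $N_{\rm on}=2Tn$ for an integer $n$. The truncated residuals are
$$\mathcal U=\big\{g\,\mathbf 1\{0\le g\le P\rho\}:\ g\in\mathcal F-\mathcal F\big\}.$$
This set contains the zero function. The tests for $u\in\mathcal U$ are
$$\Psi_u=\Big\{\frac{\alpha\,u\,u_1}{\rho^2+u^2+u_1^2+\dots+u_{T-1}^2}:\ 0\le\alpha\le T\rho,\ \ u_1,\dots,u_{T-1}\in\mathcal U\Big\}.$$
A sum over a dataset runs over all of its transitions.

**Algorithm 1: Bellman Elimination with Learned Tests (BELT)**

1. Form the offline version space
$$\mathcal V_0=\Big\{f\in\mathcal F:\ \sum_{\mathcal D_{\rm off}}g\,(D^f-g/2)\le L\ \text{ for all }g\in\mathcal F-\mathcal F\Big\}.$$
2. For $t=1,\dots,T$:
   - Choose $f_t\in\arg\max_{f\in\mathcal V_{t-1}}V_1^f(s_1)$, or any $f_t\in\mathcal F$ if $\mathcal V_{t-1}$ is empty. Set $\pi_t=\pi^{f_t}$.
   - Run $\pi_t$ for $n$ episodes to get $\mathcal D_t'$. For each $f\in\mathcal F$ and $u\in\mathcal U$, choose
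$$\psi_{t,f,u}\in\arg\max_{\psi\in\Psi_u}\ \sum_{\mathcal D_t'}\big[\psi u-(\psi D^f)^2\big].$$
   - Run $\pi_t$ for $n$ further episodes to get $\mathcal D_t$. Set
$$\mathcal V_t=\Big\{f\in\mathcal V_0:\ \sum_{j\le t}\sum_{\mathcal D_j}\psi_{j,f,u}\,(D^f-u/2)\le29L\ \text{ for all }u\in\mathcal U\Big\}.$$
3. Output a policy drawn uniformly from $\pi_1,\dots,\pi_T$.

The following theorem is proved in Appendix A.

**Theorem 1 (Regret bound for BELT).** *Let Assumptions 1 and 2 hold. If $N_{\rm on}\ge10P^9L$ and $N_{\rm off}\ge\eta N_{\rm on}$, then with probability at least $1-\delta$,*
$$\frac{\operatorname{Reg}(N_{\rm on})}{N_{\rm on}}=\frac1T\sum_{t=1}^T\operatorname{gap}(\pi_t)\lesssim\sqrt{\frac{(W+\eta)\,L\log P}{N_{\rm on}}}.$$

Taking $\eta=1$ and applying Lemma 1 gives a worst-case guarantee.

**Corollary 1.** *With probability at least $1-\delta$, the output of BELT is $\epsilon$-optimal on average over its final draw, using*
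$$N_{\rm off}=N_{\rm on}\lesssim\frac{C\,L\log(CH)}{\epsilon^2}+(CH)^9L$$
*episodes.*

The leading term depends on the horizon only through a logarithm and through $\log|\mathcal F|$. For product classes it is $\widetilde O(CH\log M/\epsilon^2)$. In the normalization where each reward lies in $[0,1]$, this reads $\widetilde O(CH^3\log M/\epsilon^2)$, against the earlier $\widetilde O(CH^4\log M/\epsilon^2)$.

**Few offline samples suffice.** For large $N=N_{\rm on}$, take $\eta\asymp CH(L/N)^{1/9}$. Then $O(CHL^{1/9}N^{8/9})$ offline trajectories give regret
$$\widetilde O\big(\sqrt{WNL}+\sqrt{CH}\,N^{4/9}L^{5/9}\big).$$

**What the algorithm needs to know.** BELT uses $\mathcal F$ and an upper bound on the concentrability. It does not use $W$, $\sigma$ or the action probabilities of $\mu$.

**Proof sketch.** Optimism bounds $\operatorname{gap}(\pi_t)$ by the mean residual of $f_t$ under $\pi_t$. The offline data control the region where this residual exceeds $P\rho$, which leaves its truncation $u_t\in\mathcal U$.

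Let $R_t=\rho^2+\sum_{k\ge t}u_k^2$ and $\omega_t=u_t^2/R_t$. For each later round $k$, the function $\alpha u_ku_t/R_t$ was a candidate test for $u_k$ in round $t$. Summed over $k>t$, these candidates have signal about $\alpha\,d^{\pi_t}(u_t)$ and variance at most about $\alpha^2d^{\pi_t}(\sigma^2\omega_t)$. The selected tests are essentially as good, yet every $f_k$ survived them. Hence the total signal cannot be much larger than the total variance plus the confidence thresholds.

Finally, $\sum_t\omega_t(x)\lesssim\log P$ at every $x$. So the total variance is $O(\alpha^2W\log P)$, and optimizing $\alpha$ gives the theorem.

### 3.2 Lower bounds

In this subsection, a learner may be randomized and outputs a Markov policy $\widehat\pi$. Each hard family comes with a single known product class $\mathcal F$ that satisfies Assumption 1 in every member. The proofs are in Appendix B.

**Theorem 2 (Optimality of the rate).** *Let $A,H\ge2$ and $S\ge1$ be integers, let $0<w\le A$, and let $N\ge SA^2H/w$. There is a family of MDPs with $W\le w$ and $\log|\mathcal F|=(H-1)S\log A$, in which the uniform policy has concentrability $A$, with the following property. Every learner using $N_{\rm off}+N_{\rm on}\le N$ episodes satisfies, on some member,*
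$$\mathbb E\operatorname{gap}(\widehat\pi)\gtrsim\sqrt{\frac{w\log|\mathcal F|}{N\log A}}.$$

Theorem 1 with $\eta=\min\{1,w\}$ matches this bound up to logarithms, for every $w$, once the burn-in is met.

**Theorem 3 (Offline learners are slower).** *Let $A\ge4$, $H\ge2$ and $S\ge1$ be integers, let $m=\min\{A,H\}$, and let $N\ge SAHm^3$. There is a family of MDPs with $\log|\mathcal F|=(H-1)S\log2$ such that:*

1. *the uniform policy has concentrability at most $8A$, and no behavior policy has concentrability below $A$;*
2. *every learner given only $N$ trajectories of the uniform policy satisfies, on some member,*
$$\mathbb E\operatorname{gap}(\widehat\pi)\gtrsim\sqrt{\frac{A\min\{A,H\}\log|\mathcal F|}{N}}.$$

Compare this with Corollary 1. For small $\epsilon$, interaction reduces the minimax sample complexity by a factor of at least $\min\{C,H\}$, up to logarithms.

**Proof sketch.** Each state is secretly calm or volatile. The two types have the same Bellman backups, so $\mathcal F$ does not reveal them. Two consecutive informative actions guarantee a low-noise sample, but the uniform policy takes such a pair with probability only $4/A^2$. Its other informative samples are mixed with volatile ones, whose variance is $m$ times larger.

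Our last result shows that some assumption beyond coverability is needed.

**Proposition 1.** *Let $H\ge2$ and $\epsilon=2^{1-H}$. There is a family of MDPs with $C_{\rm cov}\le3$, $W\le\epsilon$ and $\log|\mathcal F|\le H^2$, on some member of which any online learner using at most $1/(2\epsilon^2)$ episodes has expected gap at least $\epsilon/2$.*

If Theorem 1 held without offline data and with $C_{\rm cov}$ in place of $C$, then $\eta=H^{-3}$ would give gap $o(\epsilon)$ on this family as $H\to\infty$. Proposition 1 rules this out.

## 4 Discussion, limitations and future work

We have determined, up to logarithms, the leading term of the minimax sample complexity of policy finetuning under Bellman completeness and all-policy concentrability. Attaining it requires interaction, but it requires no model of the variance.

The result has three limitations. First, the burn-in $(CH/\eta)^9L$ is large, so the improvement concerns small $\epsilon$. Second, BELT enumerates its function classes and is not computationally efficient. Third, we assume all-policy concentrability. Proposition 1 shows that this assumption cannot simply be dropped. We do not know whether an online learner can attain the same rate when a covering policy exists but supplies no data.

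## A Proofs for Theorem 1

The proof consists of four lemmas. The first analyzes the offline stage, the next two analyze the tests, and the last is the backward potential argument. The only concentration tool is Lemma 6 in Appendix C.

Write $d_t=d^{\pi_t}$ and $B=H(T\rho)^2$. The parameter choices give
$$P\ge2,\qquad \frac H\eta\le\frac{CH}{\eta}\le P,\qquad\beta\le\frac1{10P^9},\qquad B\le P^5\beta,\qquad HB\le1.\tag{1}$$
Every $\psi\in\Psi_u$ takes values in $[0,T\rho/2]$ and vanishes wherever $u$ does. Also $0\le u\le T\rho$ and $|D^f|\le2$. Hence the sums of $\psi u$ and of $(\psi D^f)^2$ over one episode both lie in $[0,B]$.

Telescoping the relation $V_h^f(s_h)\ge f(x_h)=g^f(x_h)+\mathbb E[r_h+V_{h+1}^f(s_{h+1})\mid x_h]$ gives
$$V_h^f(s)-V_h^\pi(s)\ge\mathbb E_\pi\Big[\sum_{j\ge h}g^f(x_j)\,\Big|\,s_h=s\Big],\quad\text{with equality for }\pi=\pi^f.\tag{2}$$

### A.1 The offline stage

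**Lemma 2.** *With probability at least $1-3\delta/8$, we have $Q^*\in\mathcal V_0$, and every $f\in\mathcal V_0$ and every policy $\pi$ satisfy*
$$d^\pi\big((g^f)^2\big)\le24P\beta,\qquad d^\pi\big((D^f-D^*)^2\big)\le72H^2P\beta.$$

*Proof.* Order the offline transitions by episode and then by step. Condition each transition on the past and on its own $x$.

For $g\in\mathcal F-\mathcal F$, the terms $gD^*$ are martingale differences bounded by 1, with conditional variance at most $g^2/4$. Lemma 6(a) with $\lambda=1$ gives $\sum gD^*\le\sum g^2/4+L$. If this holds for all $g$, then $Q^*\in\mathcal V_0$.

Now fix $f$ and let $g=g^f$. The terms $-g(D^f-g)$ are martingale differences bounded by 2, with conditional variance at most $g^2$. Lemma 6(a) with $\lambda=1/4$ gives
$$\sum g(D^f-g/2)=\tfrac12\sum g^2+\sum g(D^f-g)\ge\tfrac14\sum g^2-4L.$$
Thus $f\in\mathcal V_0$ implies $\sum g^2\le20L$. The sum of $g^2$ over one episode lies in $[0,H]$, so Lemma 6(b) gives
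$$N_{\rm off}\,d^\mu(g^2)\le40L+4HL\le24HL.$$
Assumption 2 and $N_{\rm off}\ge\eta N_{\rm on}$ yield the first bound. The total failure probability is at most $(|\mathcal F|^2+2|\mathcal F|)e^{-L}\le3\delta/8$.

By (2), the difference $V_h^f(s)-V_h^*(s)$ lies between the conditional expectations of $\sum_{j\ge h}g(x_j)$ under $\pi^*$ and under $\pi^f$. Therefore
$$\big(V_h^f(s)-V_h^*(s)\big)^2\le H\sum_{\pi'\in\{\pi^*,\pi^f\}}\mathbb E_{\pi'}\Big[\sum_{j\ge h}g(x_j)^2\,\Big|\,s_h=s\Big].$$
Apply the first bound to the policy that follows $\pi$ before step $h$ and $\pi'$ from then on. This gives $\mathbb E_\pi(V_h^f(s_h)-V_h^*(s_h))^2\le48HP\beta$.

Given $x$, the variable $D^f-D^*$ has mean $g(x)$ and variance at most $\mathbb E[(V_{h+1}^f-V_{h+1}^*)^2(s')\mid x]$. Summing over the steps,
$$d^\pi\big((D^f-D^*)^2\big)\le24P\beta+48H^2P\beta\le72H^2P\beta.\qquad\square$$

### A.2 The learned tests

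Define the signal and the second moment of a selected test by
$$I_t(f,u)=d_t(\psi_{t,f,u}\,u),\qquad J_t(f,u)=d_t\big((\psi_{t,f,u}D^f)^2\big).$$

**Lemma 3.** *With probability at least $1-\delta/8$, for all $t\le T$, $f\in\mathcal F$, $u\in\mathcal U$ and $\psi\in\Psi_u$,*
$$J_t(f,u)\le3I_t(f,u)+4\beta,\tag{3}$$
$$d_t(\psi u)-3\,d_t\big((\psi D^f)^2\big)\le3I_t(f,u)+6\beta.\tag{4}$$

*Proof.* Let $\widehat d_t(\varphi)=\frac1n\sum_{\mathcal D_t'}\varphi$. Given the past, the episodes of $\mathcal D_t'$ are i.i.d.

Fix $t,f,u$ and a test $\psi\in\Psi_u$ with $\alpha=T\rho$. Let $\varphi$ be $\psi u$ or $(\psi D^f)^2$. By (1),
$$\frac{2BTL}{n}=4BT^2\beta\le4P^9\beta^2\le\beta.$$
So Lemma 6(b) with confidence parameter $TL$ shows that, with probability at least $1-2e^{-TL}$,
$$\tfrac12d_t(\varphi)-\beta\le\widehat d_t(\varphi)\le\tfrac32d_t(\varphi)+\beta.\tag{5}$$
There are at most $2T|\mathcal F|^{2T+1}$ such choices. As $T\ge4$, the total failure probability is at most $4T8^{-T}\delta\le\delta/8$. Decreasing $\alpha$ multiplies $\varphi$ by a number in $[0,1]$, which preserves (5). Thus (5) holds for all tests.

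Abbreviate $I=I_t(f,u)$ and $J=J_t(f,u)$, and let $\widehat I,\widehat J$ be their empirical versions. The zero test is available, so $\widehat J\le\widehat I$. By (5), $J/2-\beta\le3I/2+\beta$, which is (3).

For any $\psi\in\Psi_u$, optimality of the selected test and (5) give
$$\tfrac32I+\beta\ \ge\ \widehat I-\widehat J\ \ge\ \widehat d_t(\psi u)-\widehat d_t\big((\psi D^f)^2\big)\ \ge\ \tfrac12d_t(\psi u)-\tfrac32d_t\big((\psi D^f)^2\big)-2\beta.$$
This is (4). $\square$

Let $u^f=g^f\,\mathbf 1\{0\le g^f\le P\rho\}$. By Assumption 1, $u^f\in\mathcal U$.

**Lemma 4.** *On the events of Lemmas 2 and 3, and outside a further event of probability at most $\delta/4$, the following holds for all $t\le T$. We have $Q^*\in\mathcal V_t$, and every $f\in\mathcal V_t$ satisfies*
$$\sum_{j\le t}I_j(f,u^f)\le464\,T\beta.\tag{6}$$

*Proof.* Fix a pair $(f,u)$ such that $f=Q^*$ or $u=u^f$. Consider an episode of $\mathcal D_j$. The test $\psi=\psi_{j,f,u}$ is determined before this episode starts, and the episode contributes
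$$X=\sum_h\psi\,(D^f-u/2)=\sum_h\psi\,(D^f-g^f)\mp\frac12\sum_h\psi u$$
to the test statistic. The minus sign applies when $f=Q^*$, since then $g^f=0$. The plus sign applies when $u=u^f$, since then $\psi g^f=\psi u$.

The terms of the first sum are martingale differences. That sum therefore has mean zero and second moment at most $J_j(f,u)$. The sum $\sum_h\psi u$ lies in $[0,B]\subseteq[0,1]$ and has mean $I_j(f,u)$. Conditionally on the past,
$$\mathbb EX=\mp\tfrac12I_j(f,u),\qquad\mathbb EX^2\le2J_j(f,u)+\tfrac12I_j(f,u).$$
Moreover $|X-\mathbb EX|\le HT\rho+\tfrac12\le2$, because $(HT\rho)^2=HB\le1$.

Let $Z_t$ be the test statistic after round $t$, and let $\Gamma_t=n\sum_{j\le t}I_j(f,u)$. On the event of Lemma 3, (3) bounds the sum of the conditional second moments by $7\Gamma_t+8\beta nT=7\Gamma_t+4L$.

Apply Lemma 6(a) with $\lambda=1/28$, to $X-\mathbb EX$ in the first case and to $\mathbb EX-X$ in the second. The resulting deviation is at most $\Gamma_t/4+29L$, simultaneously for all $t$. Hence
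$$Z_t\le29L\quad\text{if }f=Q^*,\qquad Z_t\ge\Gamma_t/4-29L\quad\text{if }u=u^f.$$
The union bound over these pairs costs at most $(|\mathcal F|^2+|\mathcal F|)e^{-L}\le\delta/4$.

The first inequality keeps $Q^*$ in $\mathcal V_t$. By the second, $f\in\mathcal V_t$ implies $\Gamma_t\le232L$ for the pair $(f,u^f)$. Dividing by $n=N_{\rm on}/(2T)$ gives (6). $\square$

### A.3 The backward potential

From now on, assume the conclusions of Lemmas 2–4. The remaining argument is deterministic. Write $u_t=u^{f_t}$ and $\ell=\log(1+P^4)\ge1$.

**Lemma 5.** $\displaystyle\frac1T\sum_{t=1}^Td_t(u_t)\lesssim\sqrt{(W+\eta)\beta\ell}$.

*Proof.* Define functions of $x$ by
$$R_t=\rho^2+\sum_{k=t}^Tu_k^2,\qquad\omega_t=\frac{u_t^2}{R_t}.$$
Pointwise, $\omega_t=1-R_{t+1}/R_t\le\log(R_t/R_{t+1})$. Since $R_{T+1}=\rho^2$ and $R_1\le\rho^2(1+TP^2)$, we get $\sum_t\omega_t(x)\le\ell$ for every $x$. Both $\max_fd^{\pi^f}(x)$ and $Cd^\mu(x)$ are upper bounds on $d_t(x)$, so
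$$\sum_td_t(\sigma^2\omega_t)\le W\ell,\qquad\sum_td_t(\omega_t)\le CH\ell.\tag{7}$$

*Step 1: one comparison test for each pair of rounds.* Set $\alpha=T\sqrt{\beta/((W+\eta)\ell)}$, which is at most $T\rho$. For $t<k$, let
$$\psi^{t,k}=\frac{\alpha\,u_ku_t}{R_t}.$$
After padding the denominator with zero functions, this test belongs to $\Psi_{u_k}$. It depends on later rounds, which is harmless because (4) holds for all tests simultaneously.

Since $f_k\in\mathcal V_0$, Lemma 2 gives
$$d_t\big((\psi^{t,k}D^{f_k})^2\big)\le2d_t\big((\psi^{t,k})^2\sigma^2\big)+2\Big(\frac{T\rho}2\Big)^2\cdot72H^2P\beta.$$
The last term equals $36HBP\beta$, which is at most $36P^7\beta^2\le\beta$ by (1). Substituting in (4) with $(f,u)=(f_k,u_k)$,
$$d_t(\psi^{t,k}u_k)\le6\,d_t\big((\psi^{t,k})^2\sigma^2\big)+3I_t(f_k,u_k)+9\beta.\tag{8}$$

*Step 2: summation over pairs.* For fixed $t$, we have $\sum_{k>t}u_k^2=R_t-\rho^2-u_t^2$. Hence
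$$\sum_{k>t}\psi^{t,k}u_k=\alpha(u_t-e_t),\qquad\sum_{k>t}(\psi^{t,k})^2\le\alpha^2\omega_t,\qquad\text{where }e_t=\frac{u_t(\rho^2+u_t^2)}{R_t}.$$
For fixed $k$, we have $f_k\in\mathcal V_{k-1}$, so (6) gives $\sum_{t<k}I_t(f_k,u_k)\le464T\beta$. Summing (8) over all $t<k$ and using (7),
$$\alpha\sum_td_t(u_t-e_t)\le6\alpha^2W\ell+1400\,T^2\beta.$$
With our choice of $\alpha$, this gives
$$\frac1T\sum_td_t(u_t-e_t)\le1406\sqrt{(W+\eta)\beta\ell}.\tag{9}$$

*Step 3: the correction term.* Since $\rho^2+u_t^2\le R_t$, we have $e_t\le\sqrt{\omega_t(\rho^2+u_t^2)}$. By Lemma 2 and (1),
$$d_t(\rho^2+u_t^2)\le H\beta/\eta+24P\beta\le25P\beta.$$
Cauchy–Schwarz, (7) and $T=P^2$ now give
$$\frac1T\sum_td_t(e_t)\le\frac1T\sqrt{CH\ell\cdot25TP\beta}=5\sqrt{\frac{CH}{P}\,\beta\ell}\le5\sqrt{\eta\beta\ell}.$$
Adding this to (9) proves the lemma. $\square$

### A.4 Putting everything together

Since $Q^*\in\mathcal V_{t-1}$, optimism and (2) give
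$$\operatorname{gap}(\pi_t)\le V_1^{f_t}(s_1)-V_1^{\pi_t}(s_1)=d_t(g^{f_t}).$$
Split according to whether the residual exceeds $P\rho$. Pointwise, $g^{f_t}\le u_t+(g^{f_t})^2/(P\rho)$. By Lemma 2,
$$\operatorname{gap}(\pi_t)\le d_t(u_t)+\frac{24P\beta}{P\rho}=d_t(u_t)+24\sqrt{\eta\beta}.$$
Average over $t$, apply Lemma 5, and use $\ell\lesssim\log P$. The failure probabilities sum to at most $3\delta/4$. This proves Theorem 1. $\square$

## B Proofs of the lower bounds

### B.1 A common construction

Theorems 2 and 3 use a chain of bandit problems, as in tabular lower bounds (e.g. Xie et al., 2021).

Step 1 has a single action, pays nothing, and leads to a *live* state. Each live state at steps $2,\dots,H$ has $A$ actions and displays a context $i\in[S]$, drawn uniformly on arrival. There is also an absorbing state $\bot$ with one action and no reward.

A live triple $x$ has a stopping probability $q(x)$ and a cost $0\le c(x)\le q(x)/2$. Playing it has three possible outcomes:

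- with probability $q/2-c$, the agent receives 1 and moves to $\bot$;
- with probability $q/2+c$, it receives 0 and moves to $\bot$;
- with probability $1-q$, it stays live, receiving $1/2$ if $h=H$ and 0 otherwise.

The cost $c=c_\theta$ depends only on $(h,i,a)$ and a parameter $\theta=(\theta_{h,i})$. The action $\theta_{h,i}$ has cost zero.

Let $f_\theta$ equal $1/2$ at step 1, $1/2-c_\theta$ on live triples, and 0 at $\bot$. Let $\mathcal F=\{f_\theta\}$. Every $f\in\mathcal F$ has $V^f=1/2$ at all live states. In the MDP with parameter $\theta$, it follows that $\mathcal Tf=f_\theta$ for every $f\in\mathcal F$, *whatever the function $q$*. Thus Assumption 1 holds, $Q^*=f_\theta$, and
$$\operatorname{gap}(\pi)=d^\pi(c_\theta),\tag{10}$$
where $c_\theta$ is zero off the live triples.

Consider two outcome distributions with the same $q$ and with costs $0$ and $\Delta\le q/4$. Bounding the KL divergence by the $\chi^2$ divergence gives, in either direction,
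$$\mathrm{KL}\le8\Delta^2/q.\tag{11}$$

### B.2 Proof of Theorem 2

Let a live state consist of its context alone. Take
$$q\equiv v=\frac w{2AH},\qquad\theta_{h,i}\in[A],\qquad c_\theta(h,i,a)=\Delta\,\mathbf 1\{a\ne\theta_{h,i}\},\qquad\Delta^2=\frac{SAv}{64N}.$$
The condition on $N$ ensures $\Delta\le v/4$.

The state distribution does not depend on the policy, so the uniform policy has concentrability $A$. We have $\sigma^2\le v/4$ on live triples and $\sigma^2=0$ elsewhere, so $W\le HAv/4\le w$. At each step $h\ge2$, the state is live with probability at least $1-Hv\ge1/2$.

The learner can simulate the offline data, so we may treat all $N$ episodes as online. We use the change of measure of Auer et al. (2002). Fix $(h,i)$ and all other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the interaction when $\theta_{h,i}=a$. Let $\mathbb P_0$ be its law when every action at $(h,i)$ costs $\Delta$.

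If $N_a$ counts the plays of $(h,i,a)$, then $\sum_a\mathbb E_0N_a\le N/S$. By (11) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le8\Delta^2\mathbb E_0N_a/v$. The inequalities of Pinsker and Jensen give
$$\frac1A\sum_a\mathbb E_a\widehat\pi_h(a\mid i)\le\frac1A+\sqrt{\frac{4\Delta^2N}{vSA}}\le\frac34.$$
By (10), the expected gap under a uniform $\theta$ is at least $(H-1)\Delta/8\gtrsim\sqrt{wSH/N}$. Since $\log|\mathcal F|=(H-1)S\log A$, the theorem follows. $\square$

### B.3 Proof of Theorem 3

We hide a latent type behind random state labels, a device used by Foster et al. (2022) and Jia et al. (2024b). Here the hidden type affects only the variance.

**Construction.** Set
$$v=\frac1{8H},\qquad p=mv\le\frac18,\qquad\Delta^2=\frac{SAp}{128N},\qquad K=16HN^2.$$
The condition on $N$ gives $\Delta\le1/(32Hm)\le v/4$.

A live state consists of a context and a label in $[K^2]$. At each step, an unknown set of $K$ labels is *volatile* and the other labels are *calm*. Actions 1 and 2 are *informative*, and $\theta_{h,i}\in\{1,2\}$.

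- **Costs.** Action $\theta_{h,i}$ costs 0, and the other informative action costs $\Delta$. Every uninformative action costs $v/2$.
- **Stopping.** We set $q=p$ for an informative action at a volatile state, and $q=v$ otherwise.
- **Types.** If the agent stays live after an informative action, the next state is calm. After step 1 or an uninformative action, its type is a fair coin flip. The label is uniform among the labels of that type.

The class $\mathcal F$ does not depend on the volatile sets, and $|\mathcal F|=2^{(H-1)S}$.

**Concentrability.** Under the uniform policy $\mu$, a live state stops with probability at most $v+2p/A\le3v$. So the agent is live at each step $h\ge2$ with probability at least $5/8$. At each such step, each type has probability at least
$$\frac58\Big(1-\frac2A\Big)\frac{1-v}2\ge\frac18.$$
Given the type, the state is uniform under every policy. The density ratio on live triples is therefore at most $8A$.

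Any policy is at $\bot$ at step $h\ge2$ with probability at most $(h-2)p$. The policy $\mu$ is there with probability at least $5(h-2)v/8$. This ratio is also at most $8A$.

Conversely, the state distribution at step 2 is the same for all policies. Any behavior policy gives some action there probability at most $1/A$, so its concentrability is at least $A$.

**From the gap to estimation.** Let $\bar\pi_h(a\mid i)$ be the average of $\pi_h(a\mid i,j)$ over all $K^2$ labels $j$, and set
$$\operatorname{err}_h=\frac1S\sum_i\big(1-\bar\pi_h(\theta_{h,i}\mid i)\big).$$
We claim that, for every choice of volatile sets and every policy $\pi$,
$$\operatorname{gap}(\pi)\ge\frac\Delta4\sum_{h=2}^H\Big(\operatorname{err}_h-\frac1K\Big).\tag{12}$$

Let $\nu$ be the expected number of uninformative actions that $\pi$ takes at live states. If $\nu>1/(2p)$, then (10) gives
$$\operatorname{gap}(\pi)\ge\frac{\nu v}2\ge\frac1{4m}\ge\frac{H\Delta}4,$$
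and (12) holds.

Otherwise, the expected number of volatile visits is at most $(1+\nu)/2$. The probability of ever stopping is then at most $Hv+p(1+\nu)/2\le1/2$. So at each step $h\ge2$, the state is live and calm with probability at least $1/4$. The uniform law on calm labels is within total variation distance $1/K$ of the uniform law on all labels. Every action other than $\theta_{h,i}$ costs at least $\Delta$, so (10) gives (12).

**Information without labels.** Let $\theta$ and $\theta'$ differ only at $(h,i)$, and delete the labels from the data. Given the observed past, a live state is calm if the previous action was informative, and otherwise its type is a fair coin flip. The next type does not depend on the current one.

The conditional laws of the observations therefore differ only in the outcome of an informative action at $(h,i)$. This outcome has the form described in Appendix B.1, with one of two stopping probabilities.

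- If the previous action was informative, the stopping probability is $v$. This case occurs in an episode with probability at most $4/(SA^2)$.
- Otherwise, it is $(p+v)/2\ge p/2$. This case occurs with probability at most $2/(SA)$.

By (11), the chain rule and $p\le Av$, the KL divergence between the label-free datasets is at most
$$N\Big(\frac4{SA^2}\cdot\frac{8\Delta^2}v+\frac2{SA}\cdot\frac{16\Delta^2}p\Big)\le\frac{64N\Delta^2}{SAp}=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

**Restoring the labels.** Draw the volatile sets uniformly and independently across steps. Condition on the label-free trajectories and on all their hidden types. The probability that some label repeats within a step is at most $HN^2/(2K)=1/32$.

Given that no label repeats, permutation symmetry makes the labels at each step a uniform sequence of distinct elements of $[K^2]$, independently across steps. This law depends on neither the types nor $\theta$. So, after averaging over the volatile sets, the full datasets under $\theta$ and $\theta'$ are within total variation distance $1/2+2/32=9/16$.

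**Conclusion.** Say $\theta_{h,i}=1$ and $\theta'_{h,i}=2$, and let $\bar\pi$ be the label average of the learner's output. Since $1-\bar\pi_h(2\mid i)\ge\bar\pi_h(1\mid i)$,
$$\mathbb E_\theta[1-\bar\pi_h(1\mid i)]+\mathbb E_{\theta'}[1-\bar\pi_h(2\mid i)]\ge1-\frac9{16}.$$
Thus $\mathbb E\operatorname{err}_h\ge7/32$ under a uniform $\theta$. Since $1/K\le1/32$, (12) gives
$$\mathbb E\operatorname{gap}(\widehat\pi)\ge\frac{3(H-1)\Delta}{64}\gtrsim\sqrt{\frac{Am\,SH}N}.$$
Some member of the family has at least this expected gap. $\square$

### B.4 Proof of Proposition 1

The states at step $h$ are the binary strings of length $h-1$, together with an absorbing state $\bot$ that has one action and no reward. For $h<H$, action $a\in\{0,1\}$ at string $s$ leads to $sa$ or to $\bot$ with equal probability. At step $H$, the reward is $\mathbf 1\{sa=\theta\}$, where $\theta\in\{0,1\}^H$ is unknown. All other rewards are zero. Then $V_1^*(s_1)=\epsilon$ and
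$$Q^\theta(h,s,a)=2^{h-H}\,\mathbf 1\{sa\text{ is a prefix of }\theta\}.$$

Let $\mathcal F$ be the product over $h$ of the classes $\{Q^\theta(h,\cdot,\cdot)\}_\theta$. For $h<H$, the backup of $Q^{\theta'}(h+1,\cdot,\cdot)$ is $Q^{\theta'}(h,\cdot,\cdot)$ in every member of the family. At step $H$, the backup is the true reward. So Assumption 1 holds, and $\log|\mathcal F|\le H^2$.

At step $h$ there are $2^h$ string-action pairs, each reachable with probability at most $2^{1-h}$. Hence $C_{\rm cov}\le3$. The variance is $4^{h-H}$ at the prefix of $\theta$ of length $h<H$, and zero elsewhere. Hence
$$W\le\sum_{h<H}2^{1-h}4^{h-H}\le\epsilon.$$

Draw $\theta$ uniformly, and couple the learner's run with its run on the MDP with no rewards. In the latter run, an expected $N\epsilon$ episodes reach a string at step $H$, and each plays $\theta$ with probability $2^{-H}=\epsilon/2$. So the two runs differ with probability at most $N\epsilon^2/2\le1/4$.

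The output of the run without rewards is independent of $\theta$, so its expected value is $\epsilon2^{-H}\le\epsilon/4$. No policy has value above $\epsilon$. The learner's expected value is therefore at most $\epsilon/2$. $\square$

## C Miscellaneous lemmas

**Proof of Lemma 1.** The target $r+V_{h+1}^*(s')$ lies in $[0,1]$. So $\sigma^2\le1/4$, and $W\le HC_{\rm cov}/4$.

The other bound is the law of total variance. Along a trajectory of $\mu$, let
$$Y_h=1-\sum_{j<h}r_j-V_h^*(s_h)\in[0,1].$$
Given the history through $x_h$, the variable $Y_{h+1}$ has variance $\sigma^2(x_h)$ and mean $Y_h+V_h^*(s_h)-Q^*(x_h)\ge Y_h\ge0$. Hence $\mathbb EY_{h+1}^2\ge\mathbb EY_h^2+\mathbb E\sigma^2(x_h)$. Summing over $h$ gives $d^\mu(\sigma^2)\le1$. By Assumption 2, $W\le Cd^\mu(\sigma^2)\le C$. $\square$

The following is a standard form of Freedman's inequality (cf. Beygelzimer et al., 2011).

**Lemma 6.** *Let $\lambda,\Lambda>0$.*

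*(a) If $\xi_i\le1/\lambda$ are martingale differences, then with probability at least $1-e^{-\Lambda}$, for all $k$,*
$$\sum_{i\le k}\xi_i\le\lambda\sum_{i\le k}\mathbb E_{i-1}\xi_i^2+\frac\Lambda\lambda.$$

*(b) Let $Y_1,\dots,Y_n\in[0,b]$ be i.i.d., with mean $y$ and average $\bar Y$. Each of the following holds with probability at least $1-e^{-\Lambda}$:*
$$\bar Y\le\frac32y+\frac{2b\Lambda}n,\qquad\bar Y\ge\frac12y-\frac{2b\Lambda}n.$$

*Proof.* For $t\le1$, we have $e^t\le1+t+t^2$. Therefore
$$\exp\Big(\lambda\sum_{i\le k}\xi_i-\lambda^2\sum_{i\le k}\mathbb E_{i-1}\xi_i^2\Big)$$
is a nonnegative supermartingale that starts at one. Ville's inequality gives (a). For (b), apply (a) to $\pm(Y_i-y)$ with $\lambda=1/(2b)$, and use $\operatorname{Var}Y_i\le by$. $\square$
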